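# Minimum Entropy Arborescences (and an Ordering That Keeps Many of Them)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what becomes of the Minimum Entropy Spanning Tree problem of Bonchiş and Istrate when links are directed. Players own arcs, and we seek an arborescence that minimizes the entropy of their contributions. Submodularity is lost, and the greedy algorithm can err by $\Omega(\log n)$ bits.

We show that a constant additive error, $6.52$ bits, is still achievable in polynomial time. We also show that directions have a price: any error below $1+\log_2 e$ bits, one bit more than the threshold for set cover, is NP-hard to achieve. When every node owns the arcs leaving it, the error drops to $2.4$ bits, and it tends to the optimal value $\log_2 e$ as degrees grow.

The main tool is a sharp inequality. Every weighted rooted digraph with $n$ non-root nodes has an ordering such that the arborescences using only forward arcs carry at least an $n!/n^n$ fraction of the weight of all arborescences.

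## 1 Introduction

Entropy minimization arises when a hidden combinatorial structure is inferred by maximum likelihood. Suppose the $n$ parts of the structure have types drawn independently from an unknown distribution. The best likelihood of a candidate structure is then $2^{-nH}$, where $H$ is the empirical entropy of its types. Halperin and Karp [15] introduced Minimum Entropy Set Cover on this basis. Cardinal, Fiorini and Joret [6] proved that the greedy algorithm solves it within $\log_2 e\approx1.44$ bits, and that no smaller constant is possible unless P = NP.

Bonchiş and Istrate [5] extended the problem to submodular functions. Their main example is the *Minimum Entropy Spanning Tree* problem (MEST), in which the nodes of an undirected graph build a spanning tree and each edge is contributed by one of its endpoints. For it they give a greedy guarantee of $\log_2 e$ bits.

Many trees that one would like to infer or to pay for are directed, such as transmission histories, dependency parses and broadcast schemes. In this paper we ask whether a constant additive error is still possible for them.

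To our knowledge the question has not been considered, and the neighboring results do not answer it. The analyses in [5, 6] rely on diminishing returns, which fail for arborescences. Ismaili Alaoui, Nakajima, Namrata and Wild [17] recently minimized the entropy of what is *left* after a spanning tree is deleted. Their error is proportional to the number of deleted arcs, so it gives no constant when only the tree is kept. Work on minimum label spanning trees [16] and on arborescences with many leaves [8, 9] gives multiplicative guarantees for other objectives. In our setting, mishandling a constant fraction of the arcs can already cost $\Omega(\log n)$ bits.

We answer the question for arbitrary ownership of arcs (problem MEA), and more precisely when each node owns its outgoing arcs (problem MEBT). The additive errors, in bits, are as follows.

| Problem | NP-hard below | Achievable |
|---|---|---|
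| Set cover [6] | $\log_2 e$ | $\log_2 e$ |
| MEST [5] | | $\log_2 e$ |
| MEBT (this paper) | $\log_2 e$ | $2.4$, and $\log_2 e+o(1)$ for large degrees |
| MEA (this paper) | $\log_2(2e)\approx 2.44$ | $6.52$ |

Once the nodes are ordered and only forward arcs are allowed, no cycle can form and MEA becomes set cover. The difficulty is to choose the ordering. Daligault and Thomassé [8] used orderings to keep half the *arcs* of a 2-connected rooted digraph. We need to keep a large share of the weighted *arborescences*, and we determine exactly which share can be guaranteed.

The paper is organized as follows. Section 2 fixes notation. Section 3 defines the problems, states the lower bounds and examines the greedy algorithm. Section 4 gives an integer program and the ordering inequality, which Section 5 combines into the main result. Section 6 treats MEBT, and Section 7 gives an application to fairness in cooperative games. The lower bounds are proved in the Appendix.

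## 2 Preliminaries

A *rooted digraph* $G=(V\cup\{r\},A)$ has a root $r$ and $n=|V|$ other nodes. Parallel arcs are allowed. There are no loops and no arcs entering $r$. An *arborescence* is an acyclic set of arcs containing exactly one arc into each node of $V$. We write $[m]=\{1,\dots,m\}$ and set $0\ln0=0$.

We use three known results.

**The arborescence polytope** (Edmonds [10]). A maximum weight arborescence can be found in polynomial time. The convex hull $\mathcal A(G)$ of the arborescences consists of the vectors $x\ge0$ that put mass exactly $1$ on the arcs entering each $v\in V$, and at least $1$ on the arcs entering each nonempty $S\subseteq V$. These constraints can be separated by minimum cut computations.

**The matrix-tree theorem** (Tutte [19]). For arc weights $w\ge0$ let
$$Z(w)=\sum_{T\text{ arborescence}}\ \prod_{a\in T}w_a ,$$
and let $w(u,v)$ be the total weight of the arcs from $u$ to $v$. Then $Z(w)=\det L$, where $L$ is indexed by $V$, $L_{uv}=-w(u,v)$ for $u\ne v$, and $L_{vv}=\sum_{u\ne v}w(u,v)$. The last sum includes $u=r$.

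**Gurvits' inequality** ([14], Example 2.3 and Corollary 2.5). Let $M_1,\dots,M_n$ be positive semidefinite $n\times n$ matrices whose sum is positive definite. The coefficient of $t_1\cdots t_n$ in $\det(\sum_i t_iM_i)$ is at least
$$\frac{n!}{n^n}\ \inf_{t>0}\frac{\det(\sum_i t_iM_i)}{t_1\cdots t_n}.$$

In *Minimum Entropy Set Cover* (MESC) we are given sets $P_1,\dots,P_m$ covering $V$. We must assign each element to a set containing it, minimizing the entropy of the fractions received by the sets.

## 3 Entropy minimization without submodularity: the Minimum Entropy Arborescence Problem

**Definition 1. [MIN-ENTROPY ARBORESCENCE] (MEA):**

1. [GIVEN:] A rooted digraph that has an arborescence, and an *owner* $o(a)\in[m]$ for every arc $a$.
2. [SOLUTIONS:] Arborescences $T$. The *load* $d_j(T)$ is the number of arcs of $T$ owned by player $j$.
3. [OBJECTIVE:] Minimize
$$Ent(T)=-\sum_{j}\frac{d_j(T)}n\log_2\frac{d_j(T)}n .$$

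**Definition 2. [MIN-ENTROPY BROADCAST TREE] (MEBT):** the case of MEA in which the players are the nodes and each arc is owned by its tail. Loads are then out-degrees.

MESC is the case of MEA in which all arcs leave the root. To obtain MEST, choose any root and replace each edge by one arc per direction and per contributing endpoint, omitting the arcs into the root.

It is convenient to work with the *gain* $\Gamma(T)=\sum_j d_j(T)\ln d_j(T)$. It satisfies
$$Ent(T)=\log_2n-\frac{\Gamma(T)}{n}\log_2e. \tag{1}$$

### 3.1 Computational intractability of problems MEA and MEBT.

For an instance of MEBT, fix an optimal arborescence. Let $\Delta$ be $n$ divided by the number of its nodes that have children, that is, the average out-degree of those nodes.

**Theorem 1.** *Let $\varepsilon>0$.*

*(a) It is NP-hard to approximate MEA within $\log_2(2e)-\varepsilon$ bits. This holds even if, ignoring directions and multiplicities, $G-r$ is a disjoint union of paths.*

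*(b) It is NP-hard to approximate MEBT within $\log_2e-\varepsilon$ bits, even if $\Delta$ exceeds any prescribed constant.*

The proof appears in the Appendix.

### 3.2 The Greedy Algorithm.

The analogue of the cost function in [5] is $f(S)=\max_T\sum_{j\in S}d_j(T)$.

**Example 1.** Take nodes $v_1,\dots,v_n$ and put $v_0=v_{n+1}=r$. Each $v_i$ is entered by a rightward arc from $v_{i-1}$ and a leftward arc from $v_{i+1}$. An arborescence enters an initial segment of the nodes from the left and the remaining nodes from the right.

Let $n=2$, and give the arcs $rv_1,\ v_1v_2,\ rv_2,\ v_2v_1$ to players $1,2,3,4$. Then
$$f(\{2,3\})+f(\{2,4\})=2<3=f(\{2,3,4\})+f(\{2\}),$$
so $f$ is not submodular.

Now let $6$ divide $n$. One player owns the last $n/2$ rightward arcs, and each other rightward arc has its own owner. Three further players share the leftward arcs equally. A greedy algorithm starts with the largest possible load, $n/2$, which forces the whole tree to point rightward. Its entropy exceeds $\frac12\log_2n$, while the leftward tree has entropy $\log_23$.

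We will therefore apply GREEDY only to set cover instances. It repeatedly picks a set $P_j$ with the most uncovered elements, and these elements form the *class* $C_j$. Class sizes do not increase over time. Let $s_v$ be the size of the class containing $v$. The following observation underlies the analysis in [6].

**Lemma 1.** *If $X\subseteq P_j$, then the $i$-th smallest of the numbers $(s_v)_{v\in X}$ is at least $i$.*

**Proof.** Take any $i$ elements of $X$. When the first of them is covered, $P_j$ still has at least $i$ uncovered elements. So that element gets a class of size at least $i$. ∎

## 4 Integer Programming Formulation and an Ordering Inequality.

For $k\in[n]$, let $y_{j,k}$ indicate that player $j$ has load $k$. Let $z_{a,k}$ indicate that arc $a$ is used and that its owner has load $k$. Load-indexed variables appear in [5], and a related program for set cover appears in [7]. Dropping integrality, we maximize $\sum_{a,k}z_{a,k}\ln k$ over $y,z\ge0$ subject to
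$$x\in\mathcal A(G),\quad\text{where }x_a=\sum_kz_{a,k}, \tag{2}$$
$$\sum_{a\text{ enters }v,\ o(a)=j}z_{a,k}\le y_{j,k}\quad\text{for all }v,j,k, \tag{3}$$
$$\sum_{a:\ o(a)=j}z_{a,k}=k\,y_{j,k}\quad\text{for all }j,k. \tag{4}$$

Let $\Lambda$ be the optimum. Every arborescence $T$ gives a feasible 0/1 solution of value $\Gamma(T)$, so $\Lambda\ge\Gamma(T_{OPT})$. Summing (4) shows that every feasible solution satisfies
$$\sum_{j,k}k\,y_{j,k}=n. \tag{5}$$

We pass from a fractional solution to an ordering through the quantity $Z(w)$. The first step is a lower bound of a known type (see [1, 2, 18]). We include the derivation for completeness.

**Lemma 2.** *Let $x\in\mathcal A(G)$, and let $w\ge0$ be positive on the support of $x$. Then*
$$\ln Z(w)\ge\sum_{a:\,x_a>0}x_a\ln\frac{w_a}{x_a}-n .$$

**Proof.** Delete the arcs with $x_a=0$, which can only decrease $Z(w)$. For an arc $a$ from $u$ to $v$, let $\chi_a=\mathbf 1_v-\mathbf 1_u\in\mathbf R^V$, with $\mathbf 1_r=0$. Put
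$$M_v=\sum_{a\text{ enters }v}w_a\chi_a\chi_a^{\top}.$$
By the Cauchy–Binet formula, $\det(\sum_vt_vM_v)$ is the sum of $\prod_{a\in F}w_at_{\mathrm{head}(a)}$ over the arc sets $F$ that form a spanning tree when directions are ignored. Hence $\sum_vM_v$ is positive definite, and the coefficient of $\prod_vt_v$ is $Z(w)$.

Write $x$ as a convex combination of arborescences $T$ with coefficients $\lambda_T$. Then
$$\sum_vt_vM_v=\sum_T\lambda_T\sum_{a\in T}\frac{w_at_{\mathrm{head}(a)}}{x_a}\chi_a\chi_a^{\top}.$$
Concavity of $\ln\det$ gives
$$\ln\det\Big(\sum_vt_vM_v\Big)\ge\sum_T\lambda_T\sum_{a\in T}\ln\frac{w_at_{\mathrm{head}(a)}}{x_a}=\sum_ax_a\ln\frac{w_a}{x_a}+\sum_v\ln t_v .$$
Now apply Gurvits' inequality and $n!/n^n\ge e^{-n}$. ∎

An *ordering* is a linear order on the nodes that starts with $r$. An arc is *forward* if its tail precedes its head. Let $Q(v)$ be the total weight of the forward arcs entering $v$. Any choice of one forward arc into each node is an arborescence. So $\prod_vQ(v)$ is the part of $Z(w)$ contributed by arborescences that use only forward arcs.

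**Theorem 2.** *For every rooted digraph and all weights $w\ge0$ there is an ordering with*
$$\prod_{v\in V}Q(v)\ \ge\ \frac{n!}{n^n}\,Z(w).$$
*For rational weights it can be found in polynomial time. The constant is best possible for every $n$.*

**Proof.** We will eliminate one node, order the others, and reinsert the node in the best position. The following claim bounds the cost of reinsertion.

**Claim 1.** *Let $p\ge1$. Let $a_i,b_i\ge0$ and $t_i\in[0,1]$ for $i\in[p]$, and put $t_{p+1}=1$. Then*
$$\prod_{i=1}^p(a_i+t_ib_i)\le\Big(1+\frac1p\Big)^p\max_{1\le j\le p+1}\ t_j\prod_{i<j}a_i\prod_{i=j}^{p}(a_i+b_i).$$

**Proof.** If some $a_i+b_i=0$, the left side vanishes. Otherwise rescale so that $a_i+b_i=1$ for all $i$. Put $R_j=\prod_{i<j}a_i$, take any $\mu>\max_jt_jR_j$, and define
$$u_j=\frac{\mu}{\max(\mu,R_j)}\in(0,1].$$
Then $t_j\le u_j$ for all $j$, and in particular $u_{p+1}=1$. Also $u_1\le\mu$, because $R_1=1$. Finally,
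$$a_i\max(\mu,R_i)\le\max(\mu,R_{i+1})\le\max(\mu,R_i),$$
which says that $a_i\le u_i/u_{i+1}\le1$.

The function $a+t(1-a)$ is nondecreasing in both variables on $[0,1]^2$. Substituting the upper bounds for $a_i$ and $t_i$ gives
$$a_i+t_ib_i\le\frac{u_i}{u_{i+1}}\,(1+u_{i+1}-u_i).$$
Multiply these inequalities. The ratios telescope to $u_1\le\mu$. The differences $u_{i+1}-u_i$ are nonnegative and sum to at most $1$, so by the AM–GM inequality the remaining factors have product at most $(1+1/p)^p$. Let $\mu$ decrease to $\max_jt_jR_j$. ∎

We prove the theorem by induction on $n$. The cases $n=1$ and $Z(w)=0$ are trivial. Otherwise fix $v\in V$, and put $p=n-1$ and $W=\sum_{u\ne v}w(u,v)>0$. Define weights on the remaining nodes by
$$w'(u,u')=w(u,u')+\frac{w(u,v)\,w(v,u')}{W}\qquad(u\ne u',\ u'\ne r).$$
The matrix $L'$ of these weights is the Schur complement of the entry $L_{vv}=W$ in $L$. This is immediate off the diagonal. On the diagonal,
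$$\sum_{u\ne u',v}w'(u,u')=\sum_{u\ne u',v}w(u,u')+w(v,u')\Big(1-\frac{w(u',v)}W\Big)=L_{u'u'}-\frac{L_{u'v}L_{vu'}}{W}.$$
Hence $Z(w)=W\,Z(w')$.

Let $r,v_1,\dots,v_p$ be the ordering that the induction hypothesis gives for $w'$. Put $B_i=\{r,v_1,\dots,v_{i-1}\}$ and
$$a_i=\sum_{u\in B_i}w(u,v_i),\qquad b_i=w(v,v_i),\qquad t_i=\frac1W\sum_{u\in B_i}w(u,v).$$
Note that $t_{p+1}=1$. The forward $w'$-weight entering $v_i$ is $a_i+t_ib_i$, so
$$\prod_{i=1}^p(a_i+t_ib_i)\ge\frac{p!}{p^p}Z(w').$$

Insert $v$ immediately after the nodes of $B_j$. For the original weights, the product of the values $Q$ is then
$$W\,t_j\prod_{i<j}a_i\prod_{i=j}^p(a_i+b_i).$$
By Claim 1, the best $j$ makes this at least
$$W\Big(\frac p{p+1}\Big)^p\frac{p!}{p^p}Z(w')=\frac{n!}{n^n}Z(w).$$

Once parallel arcs are merged, the procedure takes $O(n^3)$ arithmetic operations. Up to sign, the intermediate weights are entries or column sums of Schur complements of $L$, so they have polynomial bit length.

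For sharpness, let $w(u,v)=1$ for distinct $u,v\in V$, and let $w(r,v)=\epsilon$. Then $Z(w)=\epsilon(n+\epsilon)^{n-1}$, and every ordering has $\prod_vQ(v)=\prod_{i=0}^{n-1}(i+\epsilon)$. The ratio tends to $n!/n^n$ as $\epsilon\to0$. ∎

## 5 Main result.

> **ORDER-THEN-COVER**
>
> **INPUT:** An instance of MEA.
>
> 1. Find an optimal solution $(y,z)$ of the linear program (2)–(4).
> 2. Set $\alpha=3/4$ and $w_a=\sum_kz_{a,k}\,k^{\alpha}$.
> 3. Compute the ordering of Theorem 2 for the weights $w$.
> 4. Let $P_j$ be the set of heads of the forward arcs owned by $j$. Run GREEDY on $P_1,\dots,P_m$.
> 5. For each $j$ and each $v\in C_j$, choose a forward arc into $v$ owned by $j$.
>
> **OUTPUT:** The set $T$ of chosen arcs.

**Theorem 3.** *ORDER-THEN-COVER returns an arborescence $T$ with*
$$Ent(T)\le Ent(T_{OPT})+\tfrac83\log_2(2e).$$
*It has a deterministic polynomial-time implementation with additive error below $6.52$ bits.*

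**Proof.** We bound the values $Q(v)$ from below in terms of $\Lambda$, and from above in terms of the greedy class sizes.

**Claim 2.** $\displaystyle\sum_v\ln Q(v)\ge\alpha\Lambda-2n$.

**Proof.** If $x_a>0$, then $w_a/x_a$ is the average of $k^\alpha$ with coefficients $z_{a,k}/x_a$. Concavity of the logarithm gives
$$x_a\ln\frac{w_a}{x_a}\ge\alpha\sum_kz_{a,k}\ln k .$$
By Lemma 2, $\ln Z(w)\ge\alpha\Lambda-n$. Theorem 2 loses at most a further $n$. ∎

In particular every $Q(v)$ is positive. So the sets $P_j$ cover $V$, and $T$ is an arborescence. Its gain is $\Gamma(T)=\sum_v\ln s_v$.

**Claim 3.** $\displaystyle\sum_v\frac{Q(v)}{s_v^{\alpha}}\le\frac n{1-\alpha}$.

**Proof.** Let $\zeta_{v,j,k}$ be the sum of $z_{a,k}$ over the forward arcs $a$ into $v$ owned by $j$. Then $Q(v)=\sum_{j,k}\zeta_{v,j,k}\,k^\alpha$.

Fix $j$ and $k$. The numbers $\zeta_{v,j,k}$ vanish for $v\notin P_j$. Each is at most $y_{j,k}$ by (3), and their sum is at most $k\,y_{j,k}$ by (4). Hence $\sum_v\zeta_{v,j,k}s_v^{-\alpha}$ is at most $y_{j,k}$ times the sum of the $\min(k,|P_j|)$ largest values $s_v^{-\alpha}$ with $v\in P_j$. By Lemma 1,
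$$\sum_v\zeta_{v,j,k}\,s_v^{-\alpha}\le y_{j,k}\sum_{i=1}^ki^{-\alpha}\le y_{j,k}\,\frac{k^{1-\alpha}}{1-\alpha}.$$
Multiply by $k^\alpha$, sum over $j$ and $k$, and use (5). ∎

This claim is the reason for taking $\alpha<1$: at $\alpha=1$ the sum over $i$ would be harmonic.

Claim 3 and the AM–GM inequality give
$$\sum_v\ln Q(v)-\alpha\,\Gamma(T)\le n\ln\frac1{1-\alpha}=n\ln4 .$$
Combining this with Claim 2,
$$\Gamma(T)\ge\Lambda-\tfrac43(2+\ln4)\,n\ge\Gamma(T_{OPT})-\tfrac83\ln(2e)\,n .$$
Equation (1) gives the stated bound, which is less than $6.514$ bits.

For the implementation, replace each $\ln k$ by a rational number within $10^{-4}$ of it, and each $k^\alpha$ by a rational number within a factor $e^{\pm10^{-4}}$. This adds less than $0.001$ bits to the error. ∎

## 6 A sharper bound for the minimum entropy broadcast tree problem.

For MEBT we can cover first and restore connectivity afterwards. The reason is that a directed path uses at most one arc of each player.

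Let $P_u$ be the set of out-neighbors of $u$, and define the increasing function
$$\omega(s)=s\ln s-(s-1)\ln(s-1).$$

> **COVER-THEN-CONNECT**
>
> **INPUT:** An instance of MEBT.
>
> 1. Run GREEDY on the sets $P_u$. Let $g(v)$ be the node whose class contains $v$.
> 2. Give each arc from $g(v)$ to $v$ weight $\omega(s_v)$, and all other arcs weight $0$.
>
> **OUTPUT:** A maximum weight arborescence $T$.

**Theorem 4.** *COVER-THEN-CONNECT runs in polynomial time and satisfies*
$$Ent(T)-Ent(T_{OPT})\le\min\Big\{2.4,\ \ \log_2e+O\Big(\frac{(1+\ln\Delta)^2}{\Delta}\Big)\Big\}.$$

By Theorem 1(b), the term $\log_2e$ cannot be lowered unless P = NP. Since $2.4<\log_2(2e)$, under the same assumption MEBT is strictly easier to approximate than MEA.

**Proof.** For an arborescence $T'$, let $loss(T')$ be the sum of $\omega(s_v)$ over the nodes $v$ whose parent is not $g(v)$. The output $T$ minimizes the loss.

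Suppose a node has a class of size $c$, and $k$ members of this class are its children in $T$. Its contribution to $\Gamma(T)$ is at least $k\ln k\ge c\ln c-(c-k)\,\omega(c)$. Summing over the classes,
$$\Gamma(T)\ge\sum_v\ln s_v-loss(T). \tag{6}$$

**Lemma 3.** *There are an arborescence $T'$ and a set $E\subseteq V$, containing at most one $T_{OPT}$-child of each node, such that*
$$loss(T')\le\sum_{v\in E}\omega(s_v)+\sum_{v\in V}\frac{\omega(s_v)}{s_v}.$$

**Proof.** Consider the arborescences in which the parent of each $v$ is either $g(v)$ or its parent in $T_{OPT}$. One of them is $T_{OPT}$ itself. Choose such an arborescence $T'$ for which the set $Y$ of nodes $v$ with parent other than $g(v)$ is smallest. For $v\in Y$, the node $g(v)$ is a descendant of $v$ in $T'$. Otherwise we could make it the parent of $v$ and shrink $Y$.

Call a node a *hub* if its class is nonempty. For $v\in Y$, let $h(v)$ be the hub in the subtree of $v$ that GREEDY picked first. This subtree contains $g(v)$, so $h(v)$ exists and $|C_{h(v)}|\ge s_v$.

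For each node that has $T'$-children in $Y$, put into $E$ the one among them whose $h(v)$ was picked first. Nodes of $Y$ have the same parent in $T'$ and in $T_{OPT}$, so $E$ has the required form.

We claim that $h$ is injective on $Y\setminus E$. Suppose $h(v)=h(v')$ for distinct $v,v'\in Y\setminus E$. Their subtrees meet, so we may assume that $v$ is a proper ancestor of $v'$. The node $v'$ has a sibling $v''\in E$, and $h(v'')$ was picked strictly before $h(v')$. But $h(v'')$ lies in the subtree of $v$, contradicting the choice of $h(v)$. Therefore
$$\sum_{v\in Y\setminus E}\omega(s_v)\le\sum_{u\text{ hub}}\omega(|C_u|)=\sum_{v\in V}\frac{\omega(s_v)}{s_v}.\qquad∎$$

Put $\theta(s)=\ln s-\omega(s)/s$. Then $\theta(1)=0$, and $\theta(s)=(1-1/s)\ln(s-1)$ for $s\ge2$. So $\theta$ is nonnegative and nondecreasing.

We also have $\omega(s)-\theta(s)\le3/2$. The values at $s=1$ and $s=2$ are $0$ and $2\ln2$, and for $s\ge3$,
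$$\omega(s)-\theta(s)=s\ln\frac s{s-1}+\frac{\ln(s-1)}s\le3\ln\frac32+0.28<\frac32 .$$
By (6) and Lemma 3,
$$\Gamma(T)\ge\sum_{v\in V}\theta(s_v)-\sum_{v\in E}\omega(s_v)\ge\sum_{v\notin E}\theta(s_v)-\tfrac32|E| .$$

A node $u$ with $d_u\ge1$ children in $T_{OPT}$ has at least $d_u-1$ children outside $E$, and they all lie in $P_u$. Applying Lemma 1 to them gives
$$\Gamma(T_{OPT})-\Gamma(T)\le\sum_{u:\,d_u\ge1}\Phi(d_u),\qquad\text{where }\ \Phi(d)=d\ln d+\frac32-\sum_{i=1}^{d-1}\theta(i). \tag{7}$$
Since $\omega(s)\le1+\ln s$, for $d\ge2$ we have
$$\Phi(d+1)-\Phi(d)=\omega(d+1)-\theta(d)\le1+\ln\frac{d+1}{d-1}+\frac{\ln(d-1)}d. \tag{8}$$

For $d\ge6$, the right side of (8) is below $1.61$. For $d=1,\dots,6$, the values of $\Phi(d)/d$ to three decimals are
$$1.500,\quad1.443,\quad1.599,\quad1.646,\quad1.652,\quad1.643 .$$
Thus $\Phi(d)\le1.66\,d$ for all $d$. As $\sum_ud_u=n$, equations (1) and (7) bound the error by $1.66\log_2e<2.4$.

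Summing (8) also gives $\Phi(d)\le d+O((1+\ln d)^2)$. The function $(1+\ln d)^2$ is concave for $d\ge1$, and the sum in (7) has $n/\Delta$ terms. Jensen's inequality gives the second bound. ∎

## 7 Application to Cooperative Games

Bonchiş and Istrate [4, 5] measure the *worst-case fairness* of a game by the largest divergence
$$D(p\|q)=\sum_jp_j\log_2(p_j/q_j)$$
of a normalized core allocation $p$ from a baseline distribution $q$. For MEST the core is the convex hull of the load vectors.

The directed game is not concave, by Example 1. The convex hull of its load vectors still has a direct meaning: it is the set of expected cost shares under some lottery over arborescences. We take the worst case over this set. By convexity of $D$, it is attained at a single arborescence.

**Proposition 1.** *Given an instance of MEA and a positive rational baseline $q$, one can find in polynomial time an arborescence whose normalized load vector maximizes $D(\cdot\|q)$ within $6.52$ bits.*

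**Proof.** Up to the normalization in (1), the objective is $\sum_jd_j\ln(d_j/q_j)$. Replace $k$ by $k/q_{o(a)}$ in the objective of the linear program and in the definition of $w_a$. Let GREEDY maximize the number of uncovered elements of $P_j$ divided by $q_j$, and put $s_v=|C_j|/q_j$ for $v\in C_j$.

The output has objective value $\sum_v\ln s_v$, and the proof of Claim 2 is unchanged. The proof of Lemma 1 now gives the bound $i/q_j$. In Claim 3 the two factors $q_j^{\alpha}$ and $q_j^{-\alpha}$ cancel. The rest of the proof of Theorem 3 applies as written. ∎

## 8 Conclusions

Entropy can be minimized over arborescences within a constant number of bits, although submodularity fails. Unless P = NP, the constant must exceed the one for set cover by at least one bit.

We have not determined the exact thresholds. For MEA our two bounds differ by a factor of about $8/3$. For MEBT they meet only as $\Delta\to\infty$. Since Theorem 2 is sharp, a better bound for MEA cannot come from improving its constant.

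Our approach uses the fact that an ordering makes the choices at different nodes independent. We do not know whether a constant error is possible for bipartite perfect matchings when players own arbitrary sets of edges.

## Appendix: Proof of Theorem 1

### Part (a)

We start from the following form of Label Cover. It goes back to Feige [12] and is stated in [3, Proposition 3.2]; see also [11].

An instance consists of a regular $h$-uniform hypergraph on a vertex set $X$, with a map $\pi_{F,x}:[L]\to[R]$ for each edge $F$ and each $x\in F$. *For every $h\ge2$ and $\delta>0$ there is a constant $R$ such that the following cases are NP-hard to distinguish.*

- **YES:** For some labeling $\ell:X\to[L]$, in every edge $F$ all the values $\pi_{F,x}(\ell(x))$, $x\in F$, are equal.
- **NO:** For every labeling, at most a $\delta$ fraction of the edges contain two distinct vertices with equal values.

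We lay Feige's partition systems along a path and attach a direction to each partition. An arborescence must use a single direction on long stretches of the path, so inconsistent players waste half of their arcs.

The constants $K>1$ and $\eta\in(0,1)$ will be fixed at the end. Put
$$\psi(k)=1-(1-1/h)^{(k+\sqrt k)/2},$$
an increasing concave function of $k\ge0$. Choose $h$ so large that
$$\psi(h\tau)\le1-e^{-\tau/2}+\eta\qquad\text{for all }\tau\in[0,K].$$
Set $\delta=\eta^3/(hK)^2$, $M=\lceil1/\eta\rceil$ and $N=|X|$.

**Construction.**

1. The players are the pairs $(x,\ell)\in X\times[L]$.
2. For each edge $F=(x_1,\dots,x_h)$ and each $\xi\in\{\rightarrow,\leftarrow\}^R$, create a row of new nodes, called a *petal*. It consists of $M$ consecutive *blocks*. Each block has one node for each vector $c\in[h]^R$. The root serves as the left neighbor of the first node and the right neighbor of the last.
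3. For $i\in[h]$ and $\ell\in[L]$, put $\rho=\pi_{F,x_i}(\ell)$. Player $(x_i,\ell)$ owns one arc into each node of the petal that has $c_\rho=i$. The arc comes from the left neighbor if $\xi_\rho$ is $\rightarrow$, and from the right neighbor otherwise.

The construction has polynomial size. By regularity, each vertex lies in an $h/N$ fraction of the edges. Hence each player owns exactly $n/N$ arcs.

**The YES case.** Use only the $N$ players $(x,\ell(x))$. Let $\rho$ be the common value at the edge $F$. In the petal $(F,\xi)$, each node is entered by exactly one arc of these players, and all these arcs have direction $\xi_\rho$. Together they form an arborescence of entropy at most $\log_2N$.

**The NO case.** If the digraph has no arborescence, we can answer NO at once. Otherwise let $T$ be any arborescence, and put $p_j=d_j(T)/n\le1/N$.

**Claim 4.** *If $S$ is a set of $\tau N$ players and $\tau\le K$, then $\sum_{j\in S}p_j\le1-e^{-\tau/2}+4\eta$.*

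**Proof.** Let $k_F$ be the number of players $(x,\ell)\in S$ with $x\in F$. The average of $k_F$ over the edges is $h\tau$. So at most an $\eta$ fraction of the edges have $k_F>hK/\eta$. Set these aside.

Also set aside each remaining edge $F$ for which $S$ contains players $(x,\ell)$ and $(x',\ell')$ with distinct $x,x'\in F$ and $\pi_{F,x}(\ell)=\pi_{F,x'}(\ell')$. To count these edges, give each vertex $x$ an independent uniform label from $\{\ell:(x,\ell)\in S\}$, or an arbitrary label if this set is empty. Each such edge then has two equal values with probability at least $(\eta/(hK))^2$. By the NO condition, these edges form at most a fraction $\delta(hK/\eta)^2=\eta$ of all edges.

Now fix an edge $F$ that was not set aside. Its players in $S$ project to $\kappa\le k_F$ distinct values $\rho$, and each of these values comes from a single position $i(\rho)\in[h]$. For a given $\xi$, let $\kappa_\rightarrow$ and $\kappa_\leftarrow$ count the values with each direction.

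A node with vector $c$ has a rightward entering arc owned by $S$ exactly when $c_\rho=i(\rho)$ for one of the $\kappa_\rightarrow$ rightward values. This holds for a fraction $1-(1-1/h)^{\kappa_\rightarrow}$ of each block. The same statement holds for leftward arcs.

As in Example 1, $T$ enters an initial segment of the petal from the left and the rest from the right, since any other pattern contains a cycle of length two. So all blocks but at most one use a single direction. The fraction of the arcs of $T$ in this petal that $S$ owns is therefore at most
$$\frac1M+1-(1-1/h)^{\max(\kappa_\rightarrow,\kappa_\leftarrow)}.$$

For uniform $\xi$ we have $\mathbf E\,|\kappa_\rightarrow-\kappa_\leftarrow|\le\sqrt\kappa$, so the expected maximum is at most $(\kappa+\sqrt\kappa)/2$. By Jensen's inequality, the fraction owned by $S$ in all the petals of $F$ is at most $\eta+\psi(k_F)$. Averaging over the edges, and using that $\psi$ is concave and nonnegative,
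$$\sum_{j\in S}p_j\le3\eta+\psi(h\tau)\le1-e^{-\tau/2}+4\eta.\qquad∎$$

It remains to turn Claim 4 into a bound on entropy. For $0\le\phi\le1$ we have
$$\phi-\phi\ln\phi=\int_0^1\min(\phi,\lambda)\,\frac{d\lambda}\lambda .$$
Apply this to $\phi=Np_j$, sum over $j$, and divide by $N$:
$$(Ent(T)-\log_2N)\ln2+1=\int_0^1\sum_j\min\Big(p_j,\frac\lambda N\Big)\frac{d\lambda}\lambda. \tag{9}$$

For $\lambda\ge1/K$, the set $S=\{j:p_j>\lambda/N\}$ has $\tau N$ members with $\tau\le K$. By Claim 4,
$$\sum_j\min\Big(p_j,\frac\lambda N\Big)=1-\sum_{j\in S}p_j+\lambda\tau\ge\gamma(\lambda)-4\eta,$$
where
$$\gamma(\lambda)=\min_{\tau\ge0}\big(e^{-\tau/2}+\lambda\tau\big)=\begin{cases}2\lambda\,(1-\ln(2\lambda))&\text{if }\lambda\le1/2,\\ 1&\text{if }\lambda\ge1/2.\end{cases}$$
So the right side of (9) is at least
$$\int_{1/K}^1\gamma(\lambda)\,\frac{d\lambda}\lambda-4\eta\ln K .$$

A direct computation gives $\int_0^1\gamma(\lambda)\,d\lambda/\lambda=2+\ln2$. Choosing first $K$ large and then $\eta$ small, we obtain
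$$Ent(T)>\log_2N+\log_2(2e)-\varepsilon$$
for every arborescence $T$. An algorithm with error $\log_2(2e)-\varepsilon$ would therefore separate the two cases. ∎

### Part (b)

We adapt the reduction that [5] gives for MEST, replicating elements so that the additive gap is preserved. It is NP-hard to approximate MESC within any constant smaller than $\log_2e$ bits. This is shown in [6], building on [13].

Given an instance of MESC with $m$ sets, create a node for each set and an arc from $r$ to it. Create $B$ nodes for each element, each entered from all the sets containing that element. Put $\beta=m/n$.

An arborescence $T$ amounts to an assignment of the copies to sets. If $p$ is the distribution of the copies among the sets, then
$$Ent(T)=H_2(\beta)+(1-\beta)\,Ent(p),$$
where $H_2$ is the binary entropy function.

Every cover of the original instance gives such an assignment with the same distribution. Conversely, given $p$, assign each original element to the set containing it that has the largest $p_j$. The resulting distribution $p'$ satisfies
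$$Ent(p')\le-\sum_jp'_j\log_2p_j\le Ent(p),$$
by Gibbs' inequality and the choice of the assignment.

An error of $c$ bits for MEBT thus gives an error of $c/(1-\beta)$ bits for MESC. Taking $B$ to be a large constant multiple of $m$ makes $\beta$ arbitrarily small and $\Delta\ge n/(m+1)$ arbitrarily large. ∎
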